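# Adoption of Conservation Tillage under Dispersed Time Preferences and a Lemon Market: Exact Thresholds for Cycles and for Complete Adoption

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservation tillage pays late, and buyers cannot recognise its products. Wang, Guo and Lu modelled both obstacles by a three-strategy replicator equation with a lemon market benefit $P$, a lemon market loss $Q$ and one common discount rate. This paper treats an arbitrary distribution of discount rates with bounded density. Farmers imitate within their own type, and every type initially uses every strategy. The long run is then governed by a planar equation in logarithmic time. Let $g$ be the density of the net gain from complete adoption.

1. If $(Q-P)\|g\|_\infty\le2$, every solution approaches the set of equilibria. This threshold is exact for every $Q>P$. Under any larger bound on $g$, suitable returns, costs and discount rates give a unique, stable equilibrium surrounded by any prescribed number of attracting oscillations.
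2. An equilibrium with partial adopters is asymptotically stable for the planar equation, for all $P$ and $Q$.
3. An explicit condition is necessary and sufficient for all solutions to reach complete adoption.

We also treat continuous adoption levels, and any game with a linear interaction through two aggregates. When private payoffs are arbitrary, subject to a Lipschitz aggregate response and finitely many equilibria, an eigenvalue test decides exactly whether some population fails to converge.

## 1. Introduction

A farmer who adopts conservation tillage technology (CTT) pays now and gains later, so the decision depends on patience. It also depends on the other farmers, because conventional produce undercuts premium produce when buyers cannot tell them apart. Wang, Guo and Lu [1] combined the two effects in a game between complete, partial and non-adopters. They found that coexistence of the three strategies is stable for $P>Q$, neutral for $P=Q$ and unstable for $P<Q$, where a heteroclinic cycle can appear. They asked how heterogeneous time preferences affect adoption, how the lemon market obstructs it, and which thresholds secure complete adoption. They also proposed continuous adoption levels for future work. In their equations, however, all farmers have the same discount rate.

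Earlier theory for heterogeneous populations follows two lines. The first concerns agents who best respond. Ely and Sandholm [2] showed that their aggregate behaviour obeys a closed equation, the perturbed best-response dynamic. Hofbauer and Sandholm [3, 4] proved convergence results for that dynamic in stable, potential and supermodular games. Ellison and Fudenberg [5] and Hofbauer and Hopkins [6] studied the local stability of mixed equilibria. For $P\ne Q$ the tillage game is not stable, potential or supermodular.

The second line covers imitation. Zusai [7, 8] developed evolutionary dynamics with a continuum of types. He showed that the aggregate shares generally obey no closed equation, and he proved stability results for potential games. Neither line determines the global behaviour of the tillage game.

This paper answers the questions of [1] for every distribution of discount rates with bounded density, assuming that imitation takes place within types and that all strategies are initially present.

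- The threshold for cycles is $(Q-P)\|g\|_\infty=2$ (Theorem 2). At or below it, all solutions approach equilibria. Above it, some populations have arbitrarily many attracting oscillations. Local analysis cannot detect these, because the only equilibrium is stable.
- The instability of coexistence for $P<Q$ disappears from the long-run equation under any such distribution, however narrow (Theorem 1).
- Complete adoption has an exact criterion (Theorem 3). In one regime where [1] predicts complete adoption, slight dispersion creates a competing attractor.

Theorem 4 covers arbitrary menus of adoption levels and arbitrary private payoffs, under a Lipschitz condition and with finitely many equilibria. Cycles are then possible exactly when $1<Q/P<\rho$, where $\rho$ measures the curvature of the menu. The same theorem decides the question for each symmetric three-strategy game.

Three ideas are borrowed. The link between replicator time averages and best responses is due to Gaunersdorfer and Hofbauer [9] and to Hofbauer, Sorin and Viossat [10]; see also [11]. Lemma 1 adapts their argument, and dispersion makes it control the current state as well as its average. Area contraction was used for learning in $2\times2$ games by Benaïm and Hirsch [12]. Our cycles start from a fused focus in the sense of Filippov [13]. The contribution here is the set of exact criteria.

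Section 2 sets up the model. Section 3 contains the results and examples, and Section 4 discusses them. The Appendix proves Theorem 4.

## 2. Model and method

### 2.1. Game of adoption with a distribution of discount rates

Farmers choose complete adoption $\mathsf C$, partial adoption $\mathsf P$ or non-adoption $\mathsf N$. The population shares are $x$, $y$ and $z$. For a farmer with discount factor $\delta=1/(1+r)$, put
$$M(\delta)=R_1\delta^2-C_1,\qquad N(\delta)=R_2\delta-C_2 .$$
The externalities in [1] add the same amount to all three payoffs, so we omit them. The payoffs are
$$\pi_{\mathsf C}=M(\delta)-Qz,\qquad \pi_{\mathsf P}=N(\delta),\qquad \pi_{\mathsf N}=R+Px,\tag{1}$$
with $P,Q>0$.

An **admissible population** consists of:

- positive constants with $R_1>R_2>R$, $C_1>C_2$, $R_1>C_1$ and $R_2>C_2$, as in [1];
- a distribution $\mu$ of $\delta$ with bounded density on $(1/2,1)$, which is the range $0<r<1$ of [1].

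We have $N'=R_2$ and $(M-N)'\ge R_1-R_2>0$. Hence $N-R$, $M-N$ and $M-R$ increase with $\delta$ and have bounded densities. Let $F$ be the distribution function of $M-R$, and let $g=F'$.

It is convenient to place (1) in a wider class. Let $S\subset\mathbb R^2$ be a compact **menu** not contained in a line, let $\Delta$ be its convex hull, and let $B$ be a $2\times2$ matrix. Types $\theta$ have distribution $\mu$. When the mean choice is $m\in\Delta$, type $\theta$ earns
$$\pi_\theta(s,m)=u(\theta,s)+s\cdot Bm$$
from $s\in S$. The private payoff $u$ is measurable in $\theta$ and continuous in $s$.

Call the population **regular** if there is an open convex set $U\supset B\Delta$ with two properties:

- for each $v\in U$, almost every type has a unique maximiser $s^*(\theta,v)$ of $u(\theta,s)+s\cdot v$;
- the map $G(v)=\int s^*(\theta,v)\,d\mu$ is Lipschitz on $U$.

The aggregate best response is $\beta(m)=G(Bm)$. An **equilibrium** is a fixed point of $\beta$.

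The tillage game is the case
$$\mathsf C=(1,0),\quad \mathsf P=(0,0),\quad \mathsf N=(0,1),\quad m=(x,z),\quad B=\begin{pmatrix}0&-Q\\P&0\end{pmatrix}.\tag{2}$$
Formula (5) below shows that admissible populations are regular.

### 2.2. Replicator equations

Let $p^t_\theta$ be the distribution of choices of type $\theta$. The replicator equations are
$$\partial_tp_\theta^t(ds)=\Big[\pi_\theta(s,m(t))-\int\pi_\theta(\cdot,m(t))\,dp^t_\theta\Big]p^t_\theta(ds),\qquad m(t)=\iint s\,dp^t_\theta\,d\mu .\tag{3}$$
They describe imitation within a type, or equivalently individual learning by exponential weights. Throughout, a **solution** is one for which each $p^0_\theta$ has full support in $S$.

Write $\bar m(t)=t^{-1}\int_0^tm$. We compare (3) with the planar equation
$$m'=X(m):=\beta(m)-m,\tag{4}$$
where the prime denotes differentiation in $\tau=\log t$. Stability always refers to (4). An **attractor** is a nonempty compact invariant set that uniformly attracts a neighbourhood of itself in $\Delta$.

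**Lemma 1.** *In a regular population, every solution satisfies*
$$\iint|s-s^*(\theta,B\bar m(t))|\,dp^t_\theta\,d\mu\to0 .$$
*In particular $m(t)-\beta(\bar m(t))\to0$. The limit set $L$ of $\bar m$ is compact, connected, invariant and internally chain recurrent for (4). If $L$ meets the basin of an attractor, it lies in that attractor.*

*Proof.* Let $q_\theta^{t,v}$ be the probability measure proportional to $e^{t(u(\theta,s)+s\cdot v)}p^0_\theta(ds)$. Integrating (3) gives $p^t_\theta=q_\theta^{t,B\bar m(t)}$. Thus $\int_0^tm$ solves an ordinary differential equation whose right side is bounded and Lipschitz in the state. This gives existence and uniqueness.

Put
$$e(t)=\sup_{v\in B\Delta}\iint|s-s^*(\theta,v)|\,dq^{t,v}_\theta\,d\mu .$$
Let $t_j\to\infty$ and $v_j\to v\in U$. For almost every $\theta$, uniqueness of the maximiser gives $s^*(\theta,v_j)\to s^*(\theta,v)$. Since $p_\theta^0$ has full support, $q_\theta^{t_j,v_j}$ concentrates at the same point. Bounded convergence and compactness of $B\Delta$ give $e(t)\to0$. This proves the first claim.

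Since $\bar m'=m-\bar m$, the average solves (4) with an error of at most $e(t)$. By Gronwall's inequality it is an asymptotic pseudotrajectory of (4). The stated properties of $L$ hold for the limit set of every precompact asymptotic pseudotrajectory [14, Section 5]. ∎

Say that an outcome occurs **robustly** if it occurs for some initial state, and also for every state obtained from that one by multiplying by measurable weights in $[1/2,2]$ and renormalising.

**Lemma 2.** *Consider a regular population.*

1. *Every attractor of (4) robustly contains $L$.*
2. *If $S$ is finite, every equilibrium is the limit of $m(t)$ for some solution.*

*Proof.* (1) Choose a compact neighbourhood $D$ of the attractor inside its basin. Choose $T$ so that the time-$T$ map of (4) sends $D$ into its interior relative to $\Delta$. Define $q$ and $e$ from one fixed measure of full support. Start (3) from a reweighting of $q_\theta^{t_0,Bm_0}$, with $m_0\in D$, and put
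$$w(t)=\frac{t_0m_0+\int_0^tm}{t_0+t}.$$
Then $p^t_\theta\le4q_\theta^{t_0+t,Bw(t)}$. In the time $\log(t_0+t)$, the function $w$ therefore solves (4) with an error of at most $4e(t_0+t)$. For large $t_0$, Gronwall's inequality shows that $w$ returns to $D$ after each interval of length $T$. Since $w-\bar m\to0$, the set $L$ meets $D$, and Lemma 1 applies.

(2) At an equilibrium $m^*$, let $\ell(\theta)>0$ be the gap between the best and second-best payoffs of type $\theta$. Give every other strategy initial odds $\varepsilon\ell(\theta)$ against the best one. As long as $|\int_0^t(m-m^*)|\le1$,
$$|m(t)-m^*|\le C\varepsilon\int\ell e^{-t\ell}\,d\mu ,$$
where $C$ depends only on $S$ and $B$. The right side has time integral $C\varepsilon$. If $C\varepsilon<1$, the bound therefore holds for all $t$, and $m(t)\to m^*$. ∎

In the tillage game, the initial shares in part (1) are bounded away from zero uniformly in $\delta$.

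## 3. Results

Sections 3.1–3.3 concern admissible populations playing (1).

### 3.1. Equilibrium points and their stability

Define
$$a(x)=\mu\{N-R<Px\},\qquad b(z)=\mu\{M-N<Qz\},\qquad c(x,z)=F(Px+Qz).$$
These are the masses preferring $\mathsf N$ to $\mathsf P$, $\mathsf P$ to $\mathsf C$, and $\mathsf N$ to $\mathsf C$. All three sets are lower intervals of $\delta$. The third contains the intersection of the first two and is contained in their union. Thus $c$ lies between $a$ and $b$, and
$$\beta(x,z)=\big(1-\max(b,c),\ \min(a,c)\big).\tag{5}$$
Equation (4) becomes
$$\begin{cases}x'=1-b(z)-x,\quad z'=a(x)-z,&\text{if } a\le b,\\ x'=1-c-x,\qquad\ z'=c-z,&\text{if } a\ge b.\end{cases}\tag{6}$$
In both regions $y'=(b-a)_+-y$.

Let $z_0\in[0,1]$ be the solution of $z=a(1-b(z))$. It exists and is unique because the right side is continuous and nonincreasing.

**Theorem 1.**

1. *The equilibria are the points with $x=1-\max(z,b(z))$ and*
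$$z=\psi(z):=\min\{a(1-b(z)),\ F(P+(Q-P)z)\}.$$
*There is exactly one if $(Q-P)\|g\|_\infty<1$.*
2. *At most one equilibrium has $y>0$. It is asymptotically stable for all $P,Q>0$.*

*Proof.* (1) Note that $F(P+(Q-P)z)=c(1-z,z)$. At an equilibrium with $a<b$, we have $x=1-b(z)$ and $z=a(x)\le c(x,z)\le c(1-z,z)$. At one with $a\ge b$, we have $x=1-z$, $z=c$ and $b(z)\le z\le a(1-z)\le a(1-b(z))$. Both satisfy the stated equations.

Conversely, let $z=\psi(z)$ and $x=1-\max(z,b(z))$.

Suppose $b(z)>z$. If $a(x)>z$, then $z=c(1-z,z)\ge c(x,z)\ge\min(a,b)>z$, which is impossible. So $a(x)=z<b(z)$, and $(x,z)$ is an equilibrium.

Suppose $b(z)\le z$. If $c(x,z)>z$, then $a(x)\le a(1-b(z))=z$, so $c\le\max(a,b)\le z$, which is impossible. Hence $c=z$. Moreover $a(x)\ge z$. When $b(z)<z$, this holds because $c$ lies between $a$ and $b$. When $b(z)=z$, it follows from $z=\psi(z)$. By (5), $(x,z)$ is an equilibrium.

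If $(Q-P)\|g\|_\infty<1$, then $\psi(z)-z$ is strictly decreasing, so it has exactly one zero in $[0,1]$.

(2) Such an equilibrium $(x^*,z^*)$ has $a<b$, and hence $z^*=z_0$. Put $\xi=x-x^*$, $\zeta=z-z^*$, $\tilde a=a(x)-a(x^*)$ and $\tilde b=b(z)-b(z^*)$. Near the equilibrium,
$$\xi'=-\tilde b-\xi,\qquad\zeta'=\tilde a-\zeta .$$
Let $\ell$ be a Lipschitz constant for $a$ and $b$, and let $V=\int_0^\xi\tilde a+\int_0^\zeta\tilde b\ge0$. Then
$$V'=-\xi\tilde a-\zeta\tilde b\le-\frac{\tilde a^2+\tilde b^2}{\ell},\qquad(\xi^2+\zeta^2)'\le\tilde a^2+\tilde b^2-\xi^2-\zeta^2 .$$
So $\ell V+\xi^2+\zeta^2$ is a strict Lyapunov function. ∎

The reason for stability is sorting. Partial adopters occupy the middle range of patience, so no farmer is on the margin between $\mathsf C$ and $\mathsf N$. That margin is the only place where $Q-P$ enters the divergence of (6).

### 3.2. The exact threshold for cycles

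**Theorem 2.** *Let $P,Q,K>0$.*

1. *Suppose $(Q-P)K\le2$. In every admissible population with $\|g\|_\infty\le K$, the limit set of $m(t)$ for any solution is either one equilibrium or a segment of equilibria on the edge $y=0$.*
2. *Suppose $(Q-P)K>2$. For every $k$ there is an admissible population with $\|g\|_\infty\le K$ that has exactly one equilibrium. This equilibrium is asymptotically stable and is surrounded by $k$ disjoint attractors. Each attractor is a periodic orbit or an annulus without equilibria. Each robustly contains $L$, and then $m(t)$ does not converge.*

*Proof of (1).* By (6), almost everywhere,
$$\operatorname{div}X=\begin{cases}-2&\text{on the open set }O=\{a<b\},\\-2+(Q-P)\,g(Px+Qz)\le0&\text{elsewhere.}\end{cases}$$
If $L$ contains an equilibrium with $y>0$, then $L$ is that point, by Theorem 1 and Lemma 1. Assume it contains none. We show that $L$ lies on the edge $y=0$.

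Suppose that $p\in L$ has $y>0$. We claim that some orbit in $L$ meets $\{y>0\}$ and is either periodic or satisfies $y\to0$ as $\tau\to\pm\infty$. If both limit sets of $p$ lie on the edge, take the orbit of $p$. Otherwise one of them contains a point $q$ with $y>0$, which is not an equilibrium. A planar limit set meets each transversal at most once. So either $q$ is periodic, or both limit sets of $q$ consist of equilibria, which lie on the edge. This proves the claim.

Since $y'\ge-y$, the share $y$ stays positive once it is positive. The part $\Gamma$ of this orbit in the open half-plane $\{y>0\}$ is therefore a closed curve, or a simple arc along which $y\to0$ at both ends. By the Jordan curve theorem, applied in the one-point compactification of the half-plane, $\Gamma$ divides the half-plane into two regions. One of them, $\Omega$, lies in the convex hull of $\overline\Gamma$.

Every point of $L$ on the edge has $y'=0$, because $L$ is invariant and $y\ge0$ on $L$. The edge points with $y'=0$ are those with $a(1-z)\ge b(z)$, and they form an interval. Hence $y'=0$ on $\overline\Omega\cap\{y=0\}$.

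Let $\chi_\varepsilon(y)$ rise linearly from $0$ to $1$ on $[\varepsilon,2\varepsilon]$ and be constant on either side. Since $X$ is tangent to $\Gamma$, the divergence theorem gives
$$\int_\Omega\chi_\varepsilon\operatorname{div}X=-\frac1\varepsilon\int_{\Omega\cap\{\varepsilon<y<2\varepsilon\}}y' .$$
The last domain has area $O(\varepsilon)$, and $y'\to0$ uniformly on it. Thus $\int_\Omega\operatorname{div}X=0$. It follows that $\Omega$ misses $O$, and so does $\Gamma\subset\overline\Omega$. Then $y'=-y<0$ along all of $\Gamma$. This is impossible for a closed curve, and for an arc that starts from $y=0$.

So $L$ is a point or a segment of the edge. A flow on a segment is chain recurrent only if every point is stationary. Hence $L$ consists of equilibria, and by Lemma 1 it is also the limit set of $m(t)$. ∎

*Proof of (2).* Put $K_0=1/(2(Q-P))$ and choose $K_1$ with $2/(Q-P)<K_1<K$. Choose positive $x^*,y^*,z^*$ with sum $1$ such that
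$$(Q-P)K_1>2+2y^*/z^* .\tag{7}$$
Let $W^*=Px^*+Qz^*$. We use piecewise linear distribution functions $F$ with $F(W^*)=1-x^*$, supported on an interval and with slopes in $(0,K]$ there.

*Step 1: a limiting system.* First replace $N-R$ by the constant $Px^*$. Then $a=0$ for $x<x^*$ and $a=1$ for $x>x^*$. Put
$$\xi=x-x^*,\qquad\omega=P\max(x,x^*)+Qz-W^*,\qquad f(\omega)=F(W^*+\omega)-F(W^*).$$
System (6) becomes
$$\xi'=-f(\omega)-\xi,\qquad
\omega'=\begin{cases}v_+(\omega):=Qy^*+(Q-P)f(\omega)-\omega,&\xi>0,\\ v_-(\omega):=-Qz^*-\omega,&\xi<0.\end{cases}$$
Near the origin $v_+>0>v_-$, and $f(\omega)$ has the sign of $\omega$.

*Step 2: the return map.* In each half-plane use $\omega$ as the independent variable. Define
$$\lambda_\pm(\omega)=\frac{v_\pm(0)}{v_\pm(\omega)}\exp\int_0^\omega\frac{d\eta}{v_\pm(\eta)} .$$
Consider the orbit from $(0,\omega_0)$, with $\omega_0<0$ small. Integrating $(e^\tau\xi)'=-e^\tau f$ shows that it next meets $\xi=0$ at $\omega_1>0$ and then at $\omega_2<0$, where
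$$\int_{\omega_0}^{\omega_1}f\lambda_+\,d\omega=0,\qquad\int_{\omega_2}^{\omega_1}f\lambda_-\,d\omega=0 .\tag{8}$$
The return map $\Pi(\omega_0)=\omega_2$ is continuous and increasing. It depends continuously on $F$ in the uniform norm.

We have $\lambda_\pm(0)=1$ and
$$\frac{d}{d\omega}\log\frac{\lambda_+}{\lambda_-}=\frac{2-(Q-P)\,df/d\omega}{v_+(\omega)}+\frac2{Qz^*+\omega}.$$
If $F$ has slope $K_1$ near $W^*$, this is negative near $0$ by (7). Then $f(\lambda_--\lambda_+)>0$ for small $\omega\neq0$, so $\int_{\omega_0}^{\omega_1}f\lambda_->0$. By (8), $\Pi(\omega_0)<\omega_0$, so small orbits spiral outward. If the slope is $K_0$, the derivative is positive and small orbits spiral inward.

*Step 3: nested trapping intervals.* Start with the uniform distribution of density $K_0$ satisfying $F(W^*)=1-x^*$. For it, $F(P+(Q-P)z)-z$ is decreasing. It is positive at $z=1-x^*$, where the argument of $F$ is $W^*+Qy^*$. Hence
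$$F(P+(Q-P)z)>z\qquad(0\le z\le1-x^*).\tag{9}$$
Choose a small $\omega^{(1)}<0$ with $\Pi(\omega^{(1)})>\omega^{(1)}$.

Now change $F$ in a tiny neighbourhood of $W^*$ so that its slope near $W^*$ is $K_1$. If the neighbourhood is small enough, (9) and the inequality at $\omega^{(1)}$ persist. Choose $\omega^{(2)}\in(\omega^{(1)},0)$ with $\Pi(\omega^{(2)})<\omega^{(2)}$.

Continue, alternating the slopes $K_0$ and $K_1$ on ever smaller neighbourhoods. Both lie in $(0,K)$, so the joining pieces can have slopes in $(0,K]$. We obtain $\omega^{(1)}<\dots<\omega^{(2k)}<0$ such that $\Pi$ maps each $I_j=[\omega^{(2j-1)},\omega^{(2j)}]$ into its interior. Fix this $F$.

*Step 4: an admissible population.* Take
$$R=C_2=1,\qquad R_2=\tfrac43(Px^*+2),\qquad C_1=\tfrac9{16}R_1,$$
with $R_1$ large. Choose $\mu$ so that $M-R=R_1(\delta^2-\frac9{16})-1$ has distribution function $F$. Then $\delta=\frac34+O(1/R_1)$ on the support of $\mu$. The population is admissible, $\|g\|_\infty\le K$, and $|N-R-Px^*|\le\varepsilon$, where $\varepsilon\to0$ as $R_1\to\infty$.

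Compare (6) with the limiting system. Their $x$-components differ by at most $K\varepsilon$. Their $z$-components are bounded, and they agree outside the strip $|x-x^*|\le\varepsilon/P$. The limiting orbits from the intervals $I_j$ cross $x=x^*$ with $|x'|$ bounded below, so each passage through the strip takes time $O(\varepsilon)$. Gronwall's inequality on each side of the strip shows that the return map of (6) converges to $\Pi$ uniformly on each $I_j$.

For large $R_1$, this return map therefore sends each $I_j$ into its interior. The intersection of the successive images of $I_j$ is a point or an interval. The orbits through it form an attractor, which is a periodic orbit or an annulus without equilibria. These $k$ attractors are disjoint.

*Step 5: the equilibrium.* For $z\ge1-x^*$ we have $b(z)\ge F(W^*+Qy^*-\varepsilon)$. For small $\varepsilon$ this gives $1-b(z)<x^*-\varepsilon/P$, so $a(1-b(z))=0$. Thus $z_0<1-x^*$. By (9), $z_0$ is the only fixed point of $\psi$, and the corresponding equilibrium is not on the edge $y=0$. It is asymptotically stable by Theorem 1. Each attractor contains a periodic orbit, which must surround this equilibrium.

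Lemma 2 shows that each attractor robustly contains $L$. The invariant set $L$ is then not a point, so neither $\bar m$ nor $m$ converges. ∎

Since (4) runs in the time $\log t$, successive revolutions take geometrically longer in calendar time.

### 3.3. The exact condition for complete adoption

**Theorem 3.** *In an admissible population, every solution converges to complete adoption if and only if $M>N$ for almost every farmer and*
$$\mu\{M-R<P+(Q-P)z\}<z\qquad\text{for all }0<z\le z_0 .\tag{10}$$

*Proof.* The function $\psi$ is continuous and $\psi(1)\le1$. So it has no fixed point in $(0,1]$ exactly when $\psi(z)<z$ throughout that interval. Since $a(1-b(z))<z$ exactly when $z>z_0$, this is (10). The fixed point is then $z=0$, with $x=1-b(0)$. Thus the two conditions say that $(1,0)$ is the only equilibrium. They are necessary by Lemma 2(2).

Assume that they hold. If $z_0=0$, then $a(1)=0$. On $\Delta$ the system is $z'=-z$, $x'=1-b(z)-x$, and $(1,0)$ is globally asymptotically stable.

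If $z_0>0$, then $a(1)\ge z_0>0=b(0)$, so $a>b$ near $(1,0)$. There $W=Px+Qz$ satisfies
$$W'=P+(Q-P)F(W)-W .$$
Letting $z\to0$ in (10) gives $F(P)=0$, so the right side is positive for $W<P$. It is negative for $W$ slightly above $P$. This is immediate if $Q\le P$, and it is (10) if $Q>P$. Thus $W\to P$ monotonically. Since $x'=1-F(W)-x$ and $z'=F(W)-z$, the point $(1,0)$ is asymptotically stable.

A periodic orbit would enclose an equilibrium in the interior of $\Delta$, so none exists. By the Poincaré–Bendixson theorem, every orbit accumulates at $(1,0)$ and hence converges to it. In both cases Lemma 1 finishes the proof. ∎

### 3.4. Continuous adoption levels and other games

We return to general menus, and now allow arbitrary private payoffs. A **chord** is a nonzero difference of two points of $S$. Call $(S,B)$ **rotating** if there is a finite sum
$$H=\sum_jw_jd_jd_j^{\mathsf T},\qquad w_j>0,\quad d_j\text{ chords},$$
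such that $HB$ has non-real eigenvalues with positive real part.

An **adoption ladder** is a menu in which, of any two points, one has weakly more premium output $s_1$ and weakly less conventional output $s_2$. It may be finite or a continuum. Let $\rho\in(1,\infty]$ be the ratio of the supremum to the infimum of the absolute slopes of its chords. The menu in (2) has $\rho=\infty$.

Every symmetric three-strategy game $A$ also fits the framework. Take $S=\{e_1,e_2,0\}$ and $B_{ij}=A_{ij}-A_{i3}-A_{3j}+A_{33}$, and absorb the constant terms into $u$.

**Theorem 4.**

1. *If $(S,B)$ is not rotating, then in every regular population with finitely many equilibria, $m(t)$ converges to an equilibrium for every solution.*
2. *If $(S,B)$ is rotating, then for every $k$ some regular population with finitely many equilibria has $k$ attracting limit cycles of (4). Each is robustly equal to $L$.*
3. *An adoption ladder with the matrix $B$ of (2) is rotating if and only if $1<Q/P<\rho$.*
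4. *A three-strategy game is not rotating if and only if at least one of the following holds:*
   - *(i) $A_{ii}+A_{jj}\le A_{ij}+A_{ji}$ for all $i,j$;*
   - *(ii) $\det B\le0$;*
   - *(iii) $B$ is symmetric;*
   - *(iv) $A$ is supermodular for some ordering of the strategies.*

The proof is in the Appendix.

### 3.5. Examples

**Example 3.1 (dispersion removes the heteroclinic cycle).** Take the values of [1, Fig. 2(b)]: $R=10$, $R_2=20$, $R_1=30$, $C_2=5$, $C_1=10$, $P=8$ and $Q=10$. Let $\delta$ be uniform on $[0.94,0.96]$, so that $r$ ranges from about $4.2\%$ to $6.4\%$.

Every type has $M>N>R$ and $M-R<8$. A population of any one of these types is therefore in the heteroclinic regime of [1]. In the mixed population, however,
$$(Q-P)\|g\|_\infty=2\cdot\frac{50}{56.4}<2 .$$
Also $F(P)=1$, so $\psi$ has one fixed point. Every solution converges to the unique equilibrium.

**Example 3.2 (dispersion obstructs complete adoption).** Case 7 of [1] includes $R=10$, $N=13$, $M=15$, $P=4$ and $Q=10$. There complete adoption is the only stable equilibrium. These payoffs arise at $\delta=0.9$ with $R_1=30$, $C_1=9.3$, $R_2=20$ and $C_2=5$.

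Let $\mu$ have any bounded density supported close to $0.9$. As the support shrinks, $a$ and $b$ tend to unit steps at $0.75$ and $0.2$. So $z_0\to0.2$. Since $a(1-b(z_0))=z_0$ lies strictly between $0$ and $1$, we also get $1-b(z_0)\to0.75$. These limits sum to less than $1$, so there is an equilibrium near $(x,y,z)=(0.75,0.05,0.20)$. By Theorem 1 and Lemma 2 it attracts robustly.

**Example 3.3 (a continuous ladder).** Let the adoption level $\lambda\in[0,1]$ give $s=(\lambda,(1-\lambda)(2-\lambda)/2)$. The absolute chord slopes range between $1/2$ and $3/2$, so $\rho=3$. Among regular populations with finitely many equilibria, cycles are possible exactly when $P<Q<3P$.

## 4. Conclusion and Discussion

Dispersed time preferences change the conclusions of the single-rate model in both directions. They make coexistence with partial adopters stable, and they rule out persistent oscillation when $Q-P\le2/\|g\|_\infty$. They can also hold a population at incomplete adoption where identical farmers would adopt completely. Beyond the threshold, even a unique stable equilibrium does not guarantee convergence.

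The results give two separate policy targets. Certification that brings $Q-P$ down to $2/\|g\|_\infty$ removes cycles, whatever the level of costs. A uniform subsidy for complete adoption leaves $\|g\|_\infty$ unchanged, and Theorem 3 says exactly when it secures complete adoption.

The analysis has limits. It assumes imitation within types and a linear interaction through two aggregates, and it gives no rate of convergence. The populations in Theorem 2(2) are specially constructed, so a given population above the threshold need not cycle. Those in Theorem 4(2) use private payoffs that need not come from discounting. Imitation across types and interactions through more aggregates are not covered.

## Appendix. Proof of Theorem 4

A **cycle** of a planar vector field means a periodic orbit, or a Jordan curve made of finitely many equilibria and consistently oriented connecting orbits.

**Lemma 3.** *If a Lipschitz planar field $X$ has a cycle $\Gamma$ with interior $\Omega$, then $\int_\Omega DX$ has nonzero, purely imaginary eigenvalues.*

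*Proof.* On $\Gamma$ the outward normal times arc length is $\pm(X_2,-X_1)\,d\tau$, with one sign throughout. The divergence theorem gives
$$\int_\Omega DX=\pm\int_\Gamma\begin{pmatrix}X_1X_2&-X_1^2\\X_2^2&-X_1X_2\end{pmatrix}d\tau .$$
If $\Gamma$ contains equilibria, first multiply $X$ by a cutoff that vanishes within distance $\varepsilon$ of them and equals $1$ beyond distance $2\varepsilon$. Since $|X|=O(\varepsilon)$ there, the left side changes by $O(\varepsilon^2)$. As $\varepsilon\to0$, the off-diagonal integrals converge by monotone convergence. The diagonal ones then converge by dominated convergence.

The matrix has trace zero. Its determinant is positive by the Cauchy–Schwarz inequality, which is strict because $\Gamma$ is not contained in a line. ∎

**Proof of (1).** Let $\mathcal K$ be the closed convex cone generated by the matrices $dd^{\mathsf T}$ with $d$ a chord. By the proof of Lemma 1, the maps $G_t(v)=\iint s\,dq^{t,v}_\theta\,d\mu$ converge boundedly to $G$ on $U$. Moreover,
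$$DG_t=\frac t2\iiint(s-s')(s-s')^{\mathsf T}\,dq^{t,v}_\theta(s)\,dq^{t,v}_\theta(s')\,d\mu\in\mathcal K .$$
So mollifications of $G$ have derivatives in $\mathcal K$, bounded by the Lipschitz constant of $G$. Passing to the limit, the mean of $DX$ over any open subset of $\Delta$ is $HB-I$ for some $H\in\mathcal K$.

If (4) had a cycle in $\Delta$, Lemma 3 would give $H\in\mathcal K$ such that $HB$ has eigenvalues $1\pm i\nu$ with $\nu\ne0$. Approximating $H$ by finite sums would show that $(S,B)$ is rotating. So there is no cycle.

We now use Thieme's trichotomy [15] for planar asymptotically autonomous equations with locally Lipschitz right sides. If the limit equation has finitely many equilibria, the limit set of a bounded solution is an equilibrium, or contains a periodic orbit, or contains a cyclic chain of equilibria and connecting orbits. A shortest such chain is a cycle. Apply this to $\bar m'=G_{e^\tau}(B\bar m)-\bar m$, extended to the plane by projecting the argument of $G_{e^\tau}(B\,\cdot)$ onto $\Delta$. It follows that $\bar m$ converges to an equilibrium. By Lemma 1, so does $m$.

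**Proof of (2).** Write $\kappa(d)=d\cdot Bd$. Scale $H=\sum_{j=1}^nw_jd_jd_j^{\mathsf T}$ so that $HB$ has eigenvalues $1\pm i\nu$. Then $\sum w_j\kappa(d_j)=2$, so we may assume $\kappa(d_1)\neq0$. Write $d_j=s^j-\tilde s^j$ with $s^j,\tilde s^j\in S$, and put $m^*=\frac1{2n}\sum(s^j+\tilde s^j)$. This point is interior to $\Delta$, because the $d_j$ span the plane.

Use $n$ groups of equal mass. A member of group $j$ has a bounded real type $\theta$ with Lipschitz distribution function $\Psi_j$, and private payoff
$$u=-\Lambda\operatorname{dist}(s,\{s^j,\tilde s^j\})-\theta\,\frac{d_j\cdot s}{|d_j|^2}.$$
Fix a ball $U\supset B\Delta$. For large $\Lambda$ and $v\in U$, the best choice is $s^j$ if $d_j\cdot v>\theta$, and $\tilde s^j$ if $d_j\cdot v<\theta$. So the population is regular.

For small $|\eta|$, prescribe
$$\Psi_j(d_j\cdot Bm^*+\eta)=\tfrac12+nw_j\eta ,$$
and for $j=1$ add $n\varepsilon h(\eta)$, where $h$ is an odd polynomial and $\varepsilon>0$ is small. With $\xi=m-m^*$, equation (4) near $m^*$ is
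$$\xi'=(HB-I)\xi+\varepsilon\,d_1\,h(d_1\cdot B\xi).$$

For $\varepsilon=0$ this is a linear centre. Let $E$ be the ellipse bounded by one of its orbits, and write $dh/d\eta=\sum_ih_i\eta^{2i}$. The integral of the divergence of the perturbation over $\varrho E$ is
$$\kappa(d_1)\sum_ih_i\,\varrho^{2i+2}\int_E(d_1\cdot B\xi)^{2i}\,d\xi .$$
All the integrals here are positive. We can therefore choose $h$ so that this function of $\varrho$ has exactly $2k$ positive zeros, all small and simple.

By the Pontryagin–Melnikov theorem [16, Section 4.10], each simple zero gives a hyperbolic limit cycle for small $\varepsilon$. The cycle attracts if the function decreases at that zero. This gives $k$ attracting cycles.

Finally add $\gamma\cdot s$ to every private payoff, with $\gamma\in\mathbb R^2$ small. The cycles persist. Equilibria correspond to solutions of $v-BG(v)=\gamma$. By the area formula for Lipschitz maps, there are finitely many for almost every $\gamma$. Lemma 2 completes the proof.

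**Three tests.** Parts (3) and (4) use $\operatorname{tr}HB=\sum w_j\kappa(d_j)$ and the following tests. For $H=w\,dd^{\mathsf T}+w'd'd'^{\mathsf T}$, write $\kappa=\kappa(d)$ and $\kappa'=\kappa(d')$. Then
$$\det HB=ww'\det(d,d')^2\det B=ww'\big[\kappa\kappa'-(d\cdot Bd')(d'\cdot Bd)\big].$$

- **(T1)** If $\det B>0$ and $\kappa>0\ge\kappa'$, then $(S,B)$ is rotating. Take $w'=1$ and $w=-\kappa'/\kappa+\varepsilon$ with $\varepsilon$ small. The trace is $\kappa\varepsilon$, and the determinant is at least a positive constant times $\varepsilon$.
- **(T2)** If $\kappa,\kappa'>0$ and $(d\cdot Bd')(d'\cdot Bd)<0$, then $(S,B)$ is rotating. Take $w=\kappa'$ and $w'=\kappa$. The trace is $2\kappa\kappa'$, and the determinant exceeds $(\kappa\kappa')^2$.
- **(T3)** If the chords can be oriented so that $d\cdot Bd'\ge0$ for all pairs, then $(S,B)$ is not rotating. Indeed, $HB$ has the same nonzero eigenvalues as the nonnegative matrix $(w_i\,d_i\cdot Bd_j)$. By the Perron–Frobenius theorem, these cannot be just one non-real pair.

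**Proof of (3).** Orient the chords as $d=(p,-q)$ with $p,q\ge0$. Then
$$d\cdot Bd'=Qpq'-Pqp',\qquad\kappa(d)=(Q-P)pq,\qquad\det B=PQ .$$
If $Q\le P$, the trace is never positive. If $Q/P\ge\rho$, (T3) applies.

Let $1<Q/P<\rho$. The chord joining the two ends of the ladder has $\kappa>0$. If some chord has $pq=0$, (T1) applies. Otherwise there are two chords with $Qq'/p'<Pq/p$. Then $d\cdot Bd'<0<d'\cdot Bd$, and (T2) applies.

**Proof of (4).** The chord between strategies $i$ and $j$ has $\kappa=A_{ii}+A_{jj}-A_{ij}-A_{ji}$. So (i) makes the trace nonpositive. Conditions (ii) and (iii) each make the eigenvalues of $HB$ real. Condition (iv) gives (T3).

Suppose that all four fail. By (T1) we may assume that all three chords have $\kappa>0$. Relabelling the strategies is an affine change of coordinates that preserves these conditions and the spectra of the matrices $HB$. So we may assume that $e_1-e_2$ has the largest $\kappa$. By (T2) we may also assume $B_{12}B_{21}\ge0$.

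These two entries are not both nonpositive, since otherwise the ordering $1,3,2$ would be supermodular. Hence $\sigma=(B_{12}+B_{21})/2>0$. Maximality of $\kappa(e_1-e_2)=B_{11}+B_{22}-2\sigma$ gives $2\sigma\le\min(B_{11},B_{22})$. Take
$$H=(B_{22}-\sigma)e_1e_1^{\mathsf T}+(B_{11}-\sigma)e_2e_2^{\mathsf T}+\sigma(e_1-e_2)(e_1-e_2)^{\mathsf T}.$$
This matrix is positive definite, and it is the adjugate of the symmetric part of $B$. Therefore
$$HB=(\det H)\,I+\tfrac12H(B-B^{\mathsf T}).$$
Since $B$ is not symmetric, the last term has trace zero and positive determinant. So the game is rotating. ∎
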